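\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{The exact corruption threshold of ShapeFit for simultaneous recovery of
locations and structure, in every dimension and on expander graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
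\maketitle

\begin{abstract}
Let $n_\ell$ cameras and $n_s$ structure points have independent Gaussian positions in $\R^d$. Suppose that directions between them are observed along the edges of a bipartite graph, and that an adversary may replace a fraction $\eps$ of the observations at each vertex. For an Erd\H{o}s--R\'enyi graph of density $p$, Hand, Lee and Voroninski proved that the convex program ShapeFit recovers all positions up to translation and scale if $\eps$ is a small multiple of $p^3$ and $N=\max(n_\ell,n_s)\le e^{cd}$. We determine the largest tolerable $\eps$ up to a factor $1+o(1)$, for every $d\ge2$ and every relation between $d$ and $N$, whenever the degrees are much larger than $\log N$. It equals $1/4$, which no algorithm can exceed, as long as $N\le(e/2)^{d/2}$. Beyond that point it decreases along an explicit curve, and in $\R^3$ it is $\sqrt{\pi/(8\log N)}$. The graph need not be random. In fixed dimension all nearly biregular expanders with such degrees have the same threshold. For $N\le(e/2)^{d/2}$, ShapeFit tolerates any fraction below $\phi/4$ on any graph with normalized cut $\phi$ and minimum degree above a constant, and $\phi/4$ is best possible.
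\end{abstract}

\section{Introduction}

In Structure from Motion one reconstructs a scene, together with the poses of the cameras that photographed it, from points matched across images \cite{survey}. Once the camera orientations are known, each image point gives the direction between a camera and a point of the scene. A wrong match gives a direction unrelated to the truth, and repeated patterns in the scene can make many wrong matches agree with one another. It is therefore natural to model the errors as adversarial, and to ask how many of them a method can survive.

Two convex programs are known to survive some: LUD, due to \"Ozye\c{s}il and Singer \cite{OS}, and ShapeFit, due to Hand, Lee and Voroninski \cite{HLV1}. Most of the theory concerns directions between pairs of cameras, with $n$ Gaussian cameras in $\R^3$ and the graph $G(n,p)$. In that model ShapeFit tolerates a corrupted fraction of order $p^4/\log^3n$ at each vertex \cite{HLV1}. Lerman, Shi and Zhang \cite{LSZ} obtained the order $p^{4/3}/\log^{9/2}n$ for LUD. Li, Shi and Lerman \cite{LSL} obtained the order $1/\sqrt{\log n}$ for a reweighting scheme, when $p\gtrsim\sqrt{\log n/n}$. These analyses use triangles, as does the recent work \cite{CWS} on correcting the directions themselves.

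A graph of cameras and structure points has no triangles. For this setting the closest work, and the only published guarantee of its kind that we know, is \cite{HLV2}, where $4$-cycles take their place. Let $n\le N$ be the sizes of the two sides of a bipartite Erd\H{o}s--R\'enyi graph. Theorem~1 of \cite{HLV2} says that ShapeFit tolerates a fraction of about $c_3p^3$, where the proof takes $c_3\le10^{-11}$. Its hypotheses include $p\gtrsim n^{-1/4}$ and $Cd\le n\le N\le e^{cd}$, so the dimension must be large and the graph must be rather dense.

In this paper we compute the fraction that ShapeFit really tolerates. Two attacks determine it. In the first, half of the vertices are translated relative to the other half; this defeats every algorithm at the fraction $1/4$. In the second, the adversary exploits the scale constraint of ShapeFit to push the outermost point further out. We prove that no attack does better than these two. The proof uses no short cycles, and it applies to deterministic graphs.

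\subsection{Problem formulation}

Let $G=(V,E)$ be a bipartite graph whose sides $V_\ell$ and $V_s$ have sizes $n_\ell,n_s\ge2$. Put $n=\min(n_\ell,n_s)$ and $N=\max(n_\ell,n_s)$. The unknown configuration is a family $x=(x_i)_{i\in V}$ of distinct points of $\R^d$, which are cameras for $i\in V_\ell$ and structure points for $i\in V_s$. Each edge carries an observed unit vector $v_{ij}=-v_{ji}$. There is an unknown partition $E=E_g\sqcup E_b$ into good and bad edges such that
\[
v_{ij}=\frac{x_i-x_j}{\|x_i-x_j\|}\quad\text{for } ij\in E_g,
\]
while $v_{ij}$ is arbitrary on $E_b$. ShapeFit is the program
\begin{equation}\label{shapefit}
\min_y\ R(y):=\sum_{ij\in E}\|P_{v_{ij}^\perp}(y_i-y_j)\|
\quad\text{subject to}\quad
L(y):=\sum_{ij\in E}\ip{y_i-y_j}{v_{ij}}=1,\quad \sum_{i\in V}y_i=0 .
\end{equation}
It \emph{succeeds} if it has a unique minimizer, and this minimizer is obtained from $x$ by a translation and a positive scaling.

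A set of edges is \emph{$\eps$-sparse} if it contains at most a fraction $\eps$ of the edges at each vertex. ShapeFit is \emph{$\eps$-robust} at $(G,x)$ if it succeeds for every $\eps$-sparse $E_b$ and every choice of the directions on $E_b$. We use the same word for other recovery algorithms. The \emph{threshold} $\eps^*=\eps^*(G,x)$ is the supremum of the $\eps\in[0,1]$ for which ShapeFit is $\eps$-robust, or $0$ if there are none. On an Erd\H{o}s--R\'enyi graph, the parameter $\gamma$ of \cite{HLV2} corresponds to $\eps p$.

\subsection{Main results}

Let $D_i$ be the degree of $i$, and put $D=\min_iD_i$, $M=|E|$ and $\mu_i=D_i/(2M)$. We measure expansion by the normalized cut \cite{SM}, capped at $1$:
\[
\phi=\phi(G)=\min\Big\{1,\ \min_{\emptyset\ne S\subsetneq V}\frac{e(S,S^c)}{2M\mu(S)\mu(S^c)}\Big\}.
\]
The inner minimum is at least the spectral gap of the normalized Laplacian. Next define $\rho\ge1$, $m_d$ and $\kappa$ by
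\[
\rho^2-1-2\log\rho=\frac{2\log N}{d},\qquad
m_d=\sqrt{\frac2d}\,\frac{\Gamma(d/2)}{\Gamma((d-1)/2)},\qquad
\kappa=\Big(1+\sqrt{1-\rho^{-2/d}}\Big)^{1/2}.
\]
When the points are scaled to have mean square norm $1$, the number $\rho$ is asymptotically the largest norm, and $m_d$ is the mean distance of a point from a fixed line through the origin. The number $\kappa\in[1,\sqrt2]$ is the factor by which the adversary's edges can be longer than average. Let $\eps_0=\eps_0(N,d)$ be the unique root in $(0,\frac12)$ of
\begin{equation}\label{eps0}
\kappa\rho\,\eps_0=m_d(1-2\eps_0)^{3/2}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider any sequence of dimensions $d\ge2$ and bipartite graphs $G$. Let the $x_i$ be independent $\cN(0,I_d)$ vectors, independent of $G$.
\begin{enumerate}
\item[(a)] If $G$ is a bipartite Erd\H{o}s--R\'enyi graph with $np/\log N\to\infty$, then with probability tending to $1$,
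\[
\eps^*=(1+o(1))\min\{\tfrac14,\ \eps_0\}.
\]
\item[(b)] More generally, let $G$ be any graphs such that $D/\log N\to\infty$, degrees on the same side have bounded ratios, and $\phi(G)$ is bounded away from $0$. Then with probability tending to $1$,
\[
(1-o(1))\min\{\tfrac{\phi}4,\ \eps_0\}\le\eps^*\le(1+o(1))\min\{\tfrac14,\ \eps_0\}.
\]
\end{enumerate}
\end{theorem}

Two special cases show what the formula says. If $N=e^{(\sigma+o(1))d}$ for a fixed $\sigma\ge0$, then $\kappa,m_d\to1$, and \eqref{eps0} becomes $\rho^2\eps_0^2=(1-2\eps_0)^3$. Its root is at least $1/4$ exactly when $\rho\le\sqrt2$. Thus the threshold in (a) tends to $1/4$ if and only if $\sigma\le\frac12\log(e/2)$. If instead $d$ is fixed, then $\eps_0\to0$ and the two bounds in (b) agree. For every graph sequence in (b) we get
\[
\eps^*=(1+o(1))\frac{\Gamma(d/2)}{\Gamma((d-1)/2)}\frac1{\sqrt{2\log N}},
\qquad\text{which is }(1+o(1))\sqrt{\frac{\pi}{8\log N}}\text{ for }d=3 .
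\]
In particular, ShapeFit tolerates a constant fraction only if $\log N=O(d)$.

In the high-dimensional range of \cite{HLV2} we also obtain exponential probability bounds, and constant degrees suffice.

\begin{theorem}\label{thm:high}
Let the $x_i$ be as in Theorem~\ref{thm:main}, and let $N\le(e/2)^{d/2}$.
\begin{enumerate}
\item[(a)] For every $0<\eps<1/4$ there are $c,C>0$ with the following property. If $G$ is a bipartite Erd\H{o}s--R\'enyi graph with $np\ge C\log N$, then with probability at least $1-e^{-cd}-e^{-cnp}$, ShapeFit succeeds for all corruptions with at most $\eps pn_s$ bad edges at each camera and at most $\eps pn_\ell$ at each structure point.
\item[(b)] Whenever $0<4\eps<\phi_0\le1$, there are $c,C>0$ with the following property. If $G$ is any bipartite graph with $D\ge C$ and $\phi(G)\ge\phi_0$, then ShapeFit is $\eps$-robust with probability at least $1-e^{-cd}$.
\end{enumerate}
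\end{theorem}

Part (a) replaces $\gamma=c_3p^4$ in \cite[Theorem 1]{HLV2} by $\gamma=\eps p$ for any $\eps<1/4$. It also lowers the density from $n^{-1/4}$ to the order $\log N/n$, and removes the hypothesis $n\ge Cd$. Part (b) covers expanders of bounded degree and large girth. In Section~\ref{sec:final} we show that no algorithm improves on $1/4$ in (a), or on $\phi_0/4$ in (b).

Theorem~\ref{thm:main} is asymptotic, and we do not estimate its rate of convergence. When $\phi/4<\min\{1/4,\eps_0\}$, it bounds the threshold of an individual graph without determining it.

\subsection{Organization of the paper}

Section~\ref{sec:notation} fixes the notation. All proofs are in Section~\ref{sec:proofs}, which opens with an outline.

\subsection{Notation}\label{sec:notation}

Scaling $x$ does not change $\eps^*$, so from now on Gaussian points have law $\cN(0,I_d/d)$, and $X$ denotes one more such point. For $y\neq0$ put $\hat y=y/\|y\|$. We often use the inequality $\|\hat y-\hat z\|\le2\|y-z\|/\|y\|$. Let
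\[
r_i=\|x_i\|,\qquad \ell_{ij}=\|x_i-x_j\|,\qquad u_{ij}=(x_i-x_j)/\ell_{ij},\qquad P_{ij}=P_{u_{ij}^\perp}.
\]
Let $\psi_{ij}$ be the angle between $x_i$ and $u_{ij}$. For $B\subseteq E$ let $\ell(B)=\sum_{ij\in B}\ell_{ij}$. Averages over all edges and over the neighbors of $i$ are written $\avg f_{ij}=M^{-1}\sum_{ij\in E}f_{ij}$ and $\A_if_{ij}=D_i^{-1}\sum_{j\sim i}f_{ij}$. They are related by
\begin{equation}\label{double}
\avg(f_{ij}+f_{ji})=2\sum_i\mu_i\A_if_{ij}.
\end{equation}

A \emph{deformation} is a family $h=(h_i)_{i\in V}$ of vectors in $\R^d$. The trivial deformations form the space $\cT=\{(sx_i+y)_{i\in V}:s\in\R,\ y\in\R^d\}$. As in \cite{HLV1,HLV2}, we split the effect of $h$ on an edge into a stretch and a rotation:
\[
\delta_{ij}=\ip{h_i-h_j}{u_{ij}},\qquad \eta_{ij}=\|P_{ij}(h_i-h_j)\|,\qquad \eta(h)=\avg\eta_{ij}.
\]
We write $h_i=\alpha_i\hat x_i+g_i$ with $g_i\perp x_i$. For any family of vectors and any $S\subseteq V$, put $\|h\|_S=\sum_{i\in S}\mu_i\|h_i\|$. The letters $c,C$ denote positive constants that may change from line to line. ``With high probability'' means with probability tending to $1$.

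\section{Proofs}\label{sec:proofs}

We follow \cite{HLV1,HLV2} in proving a deterministic theorem first, and in showing that the rotation of the good edges outweighs what a deformation can gain on the bad ones. To get exact constants we keep track of the Lagrange multiplier of the scale constraint. The main steps are these.
\begin{itemize}
\item In high dimension it suffices to test deformations that move a single vertex, or that move a set of vertices radially by a common amount (Lemmas~\ref{lem:flat} and~\ref{lem:cuts}). The first kind produces \eqref{eps0}, and the second produces $\phi/4$.
\item When $\log N/d\to\infty$, the total rotation on an expander controls the distance of a deformation from $\cT$ (Lemmas~\ref{lem:core} and~\ref{lem:rigid}). As a result, only radial motions of far away points matter (Lemma~\ref{lem:low}).
\item Two explicit attacks give the upper bounds (Lemmas~\ref{lem:ambiguous} and~\ref{lem:push}).
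\end{itemize}
Sections~\ref{sec:det}--\ref{sec:detproof} state and prove the deterministic theorem. Section~\ref{sec:gauss} collects estimates for Gaussian points. Sections~\ref{sec:rigid} and~\ref{sec:low} treat low dimensions, and Section~\ref{sec:attacks} gives the attacks. Section~\ref{sec:random} deals with random graphs, and Section~\ref{sec:final} combines the pieces.

\subsection{Deterministic recovery theorem in high dimensions}\label{sec:det}

\begin{definition}\label{def:orth}
Let $0<\tau\le1/3$, $U=\{i:|r_i-1|>\tau\}$ and $\cC=V\setminus U$. A configuration of distinct nonzero points is \emph{$\tau$-orthogonal along $G$} if, for every $i\in V$ and $y\in\R^d$,
\[
\A_i\one_U(j)\le\tau\qquad\text{and}\qquad \A_i|\ip{y}{x_j}|\le\tau\|y\| .
\]
\end{definition}

\begin{theorem}\label{thm:det}
Let $0<4\eps<\phi_0\le1$ and $\bar\rho\ge1$ satisfy $\bar\rho\,\eps<(1-2\eps)^{3/2}$. There is $\tau=\tau(\eps,\phi_0,\bar\rho)>0$ such that ShapeFit is $\eps$-robust at $(G,x)$ whenever
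\begin{enumerate}
\item $G$ has no isolated vertices and $\phi(G)\ge\phi_0$,
\item $x$ is $\tau$-orthogonal along $G$,
\item $r_i\le\bar\rho$ for all $i$.
\end{enumerate}
\end{theorem}

We begin with a criterion for success that holds in every dimension. Suppose that $L(x)>0$, and put $\lambda=R(x)/L(x)$. Let $\theta_{ij}\in[0,\pi]$ be the angle between $v_{ij}$ and $u_{ij}$, and define
\[
a_{ij}=\sin\theta_{ij}-\lambda\cos\theta_{ij},\qquad
\beta_{ij}=|\cos\theta_{ij}+\lambda\sin\theta_{ij}|,\qquad
b_{ij}=\begin{cases}1,&ij\in E_g,\\-\beta_{ij},&ij\in E_b.\end{cases}
\]
These numbers satisfy
\begin{equation}\label{ab}
a_{ij}^2+\beta_{ij}^2=1+\lambda^2,\qquad a_{ij}\ge-\lambda,\qquad a_{ij}=-\lambda\ \text{ on }E_g .
\end{equation}

\begin{lemma}\label{lem:crit}
Suppose that $L(x)>0$, and put $F(h)=\avg(a_{ij}\delta_{ij}+b_{ij}\eta_{ij})$. Then $\avg a_{ij}\ell_{ij}=0$, and $F$ is constant on each coset of $\cT$. If $F(h)>0$ for all $h\notin\cT$, then ShapeFit succeeds.
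\end{lemma}

\begin{proof}
We have $\sum a_{ij}\ell_{ij}=R(x)-\lambda L(x)=0$. Adding $(sx_i+y)_i$ to $h$ preserves $\eta_{ij}$ and adds $s\ell_{ij}$ to $\delta_{ij}$, so it preserves $F$.

On a bad edge write $v=u\cos\theta+f\sin\theta$, with $f$ a unit vector orthogonal to $u$. The unit vector $w=u\sin\theta-f\cos\theta$ is orthogonal to $v$. Hence
\[
\|P_{v^\perp}(h_i-h_j)\|-\lambda\ip{v}{h_i-h_j}\ge\ip{w-\lambda v}{h_i-h_j}\ge a_{ij}\delta_{ij}-\beta_{ij}\eta_{ij}.
\]
On a good edge the left side equals $a_{ij}\delta_{ij}+\eta_{ij}$. Thus $R(h)-\lambda L(h)\ge MF(h)$, and every feasible point of \eqref{shapefit} outside $\cT$ has objective larger than $\lambda$. The only feasible point in $\cT$ is the centered copy of $x/L(x)$, whose objective is $\lambda$.
\end{proof}

\subsection{Near orthogonality reduces deformations to cuts}

For a family $\zeta$ of vectors in a Euclidean space, let $\zeta_i^0$ be the first coordinate of $\zeta_i$, and put
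\[
\cV(\zeta)=\sum_{i,j\in V}\mu_i\mu_j\|\zeta_i-\zeta_j\|.
\]
By convexity, $\cV(\zeta)\ge\sum_i\mu_i\|\zeta_i-\bar\zeta\|$, where $\bar\zeta=\sum_i\mu_i\zeta_i$.

\begin{lemma}\label{lem:flat}
Let $x$ be $\tau$-orthogonal along $G$, and let $h$ be a deformation. For $i\in\cC$ put $\zeta_i=(\alpha_i/\sqrt2,g_i)\in\R^{1+d}$ and $\delta_i^*=\eta_i^*=0$. For $i\in U$ put $\zeta_i=0$ and
\[
\delta_i^*=\frac{r_i\alpha_i}{\sqrt{1+r_i^2}},\qquad \eta_i^*=\Big(\frac{\alpha_i^2}{1+r_i^2}+\|g_i\|^2\Big)^{1/2}.
\]
\begin{enumerate}
\item[(i)] With an absolute implied constant,
\[
\avg\big|\delta_{ij}-\zeta_i^0-\zeta_j^0-\delta_i^*-\delta_j^*\big|+
\avg\big|\eta_{ij}-\|\zeta_i-\zeta_j\|-\eta_i^*-\eta_j^*\big|=O(\tau)\|h\|_V .
\]
\item[(ii)] If $h$ minimizes $\|\cdot\|_\cC$ on $h+\cT$, then $\|h\|_\cC\le3\cV(\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix an edge $ij$ with $j\in\cC$, and a number $s\ge0$. Put
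\[
\chi=|r_i-s|+\tau+|\ip{\hat x_i}{\hat x_j}|,\qquad
\cE=\chi(\|h_i\|+\|h_j\|)+|\ip{h_i}{\hat x_j}|+|\ip{h_j}{\hat x_i}|.
\]
Let $f_1=\hat x_i$, and choose a unit vector $f_2\perp f_1$ with $\|f_2-\hat x_j\|\le2\chi$. Then
\[
u_{ij}=\frac{sf_1-f_2}{\sqrt{1+s^2}}+O(\chi),\qquad h_i-h_j=\alpha_if_1-\alpha_jf_2+g_i-g_j+O(\cE).
\]
The inner products of $g_i$ and $g_j$ with $f_1$ and $f_2$ are all $O(\cE)$. Resolving $\alpha_if_1-\alpha_jf_2$ along the orthogonal vectors $sf_1-f_2$ and $f_1+sf_2$ therefore gives
\begin{equation}\label{edge}
\delta_{ij}=\frac{s\alpha_i+\alpha_j}{\sqrt{1+s^2}}+O(\cE),\qquad
\eta_{ij}=\Big(\frac{(\alpha_i-s\alpha_j)^2}{1+s^2}+\|g_i-g_j\|^2\Big)^{1/2}+O(\cE).
\end{equation}
If both endpoints are in $\cC$, we use \eqref{edge} with $s=1$. If $i\in U$ and $j\in\cC$, we replace $h_j$ by $0$, at a cost $O(\|h_j\|)$, and then use \eqref{edge} with $s=r_i$. If both endpoints are in $U$, every term in (i) is $O(\|h_i\|+\|h_j\|)$. Points of $\cC$ have norm at least $2/3$. So in all cases the error on the edge is $O(f_{ij}+f_{ji})$, where
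\[
f_{ij}=\big(\tau+\one_U(j)+|\ip{\hat x_i}{x_j}|\big)\|h_i\|+|\ip{h_i}{x_j}|.
\]
Since $\A_if_{ij}\le4\tau\|h_i\|$, the claim follows from \eqref{double}.

(ii) Write $\bar\zeta=(\bar\alpha/\sqrt2,\bar g)$, so that $|\bar\alpha|\le\|h\|_\cC$. For $i\in\cC$,
\[
\|h_i-\bar\alpha x_i-\bar g\|\le|\alpha_i-\bar\alpha|+\tau|\bar\alpha|+\|g_i-\bar g\|\le2\|\zeta_i-\bar\zeta\|+\tau\|h\|_\cC .
\]
Minimality gives $\|h\|_\cC\le2\cV(\zeta)+\tau\|h\|_\cC$, and $\tau\le1/3$.
\end{proof}

The next lemma is the classical representation of a Euclidean metric as a mixture of cuts \cite{DL}, arranged so that it also preserves a linear term.

\begin{lemma}\label{lem:cuts}
For arbitrary real edge weights $a_{ij},b_{ij}$, put
\[
F_0(\zeta)=\avg\big(a_{ij}(\zeta_i^0+\zeta_j^0)+b_{ij}\|\zeta_i-\zeta_j\|\big).
\]
If $F_0(\zeta)\ge c_1\cV(\zeta)-c_2\|\zeta\|_V$ for all the scalar families $\zeta=\pm\one_S$ with $S\subseteq V$, then this inequality holds for all families in any Euclidean space.
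\end{lemma}

\begin{proof}
A scalar family can be written as $\varphi=\int_0^\infty\one_{\{\varphi>t\}}\,dt+\int_0^\infty(-\one_{\{\varphi<-t\}})\,dt$. Each of $\varphi_i$, $|\varphi_i|$ and $|\varphi_i-\varphi_j|$ is additive over this decomposition, which proves the scalar case. In general, let $\xi$ be a standard Gaussian vector and put $\varphi_i=\sqrt{\pi/2}\,\sign(\xi^0)\ip{\xi}{\zeta_i}$. Then $\E\varphi_i=\zeta_i^0$, $\E|\varphi_i|=\|\zeta_i\|$ and $\E|\varphi_i-\varphi_j|=\|\zeta_i-\zeta_j\|$. Apply the scalar case and take expectations.
\end{proof}

Since $\cV(\one_S)=2\mu(S)\mu(S^c)$, the weights $a_{ij}=0$ and $b_{ij}=1$ give the familiar inequality
\begin{equation}\label{poincare}
\avg\|\zeta_i-\zeta_j\|\ge\phi\,\cV(\zeta).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:detproof}

Fix an $\eps$-sparse set $E_b$ and the directions on it. Constants in this proof depend only on $\eps,\phi_0,\bar\rho$, and $\tau$ is sufficiently small.

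\medskip\noindent\textbf{Step 1: the multiplier.}
At most $2\tau M$ edges meet $U$, and they have length at most $2\bar\rho$. The other edges satisfy $|\ell_{ij}-\sqrt2|=O(\tau+|\ip{x_i}{x_j}|)$. Hence $\avg|\ell_{ij}-\sqrt2|=O(\tau)$. As $|E_b|\le\eps M$, we get $L(x)/M\ge\sqrt2(1-2\eps)-O(\tau)>0$ and $\lambda=O(1)$. Lemma~\ref{lem:crit} now gives $\avg a_{ij}=O(\tau)$.

Put $z_{ij}=a_{ij}+\lambda$. By \eqref{ab}, it vanishes on $E_g$ and lies in $[0,\lambda+\sqrt{1+\lambda^2}]$. Therefore
\begin{equation}\label{lambdaz}
\lambda=\avg z_{ij}+O(\tau)\le\eps\big(\lambda+\sqrt{1+\lambda^2}\big)+O(\tau).
\end{equation}
The function $(1-\eps)\lambda-\eps\sqrt{1+\lambda^2}$ has slope at least $1-2\eps$ and vanishes at $\lambda=\eps/\sqrt{1-2\eps}$. Since $\eps<1/4$, we conclude that
\begin{equation}\label{lambda}
\lambda\le\frac{\eps}{\sqrt{1-2\eps}}+O(\tau)\le\frac1{\sqrt8},\qquad 0\le z_{ij}\le\sqrt2 .
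\end{equation}
Also, \eqref{ab} says that $\beta_{ij}^2=1+2\lambda z_{ij}-z_{ij}^2$, whence
\begin{equation}\label{beta}
\beta_{ij}\le1+\lambda z_{ij}-\tfrac12z_{ij}^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: motions of a set.}
We claim that for every $S\subseteq V$, with $s=\mu(S)$,
\begin{equation}\label{cutclaim}
F_0(\pm\one_S)\ge(\phi_0-4\eps)\,2s(1-s)-O(\tau s).
\end{equation}
Because $F_0(\pm\one_S)=F_0(\mp\one_{S^c})\pm2\avg a_{ij}$, we may assume that $s\le1/2$. For $k=0,1,2$, let $Mq_k$ be the number of bad edges with exactly $k$ endpoints in $S$, and let $MZ_k$ be the sum of $z_{ij}$ over these edges. Sparsity and \eqref{lambda} give
\[
q_0+q_1\le\eps,\qquad q_1+2q_2\le2\eps s,\qquad 0\le Z_k\le\sqrt2\,q_k,\qquad Z_1\le s/\sqrt2 .
\]
By \eqref{lambdaz}, $\lambda=Z_0+Z_1+Z_2+O(\tau)$. The linear part of $F_0(\one_S)$ is thus
\[
Z_1+2Z_2-2s\lambda=\Delta+O(\tau s),\qquad \Delta:=-2sZ_0+(1-2s)Z_1+2(1-s)Z_2 .
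\]
By Cauchy--Schwarz and $q_1\le1/2$, the sum of $z_{ij}^2$ over the bad edges of the cut is at least $2MZ_1^2$. By \eqref{beta}, the sum of $\beta_{ij}/M$ over these edges is then at most
\[
q_1+\lambda Z_1-Z_1^2=q_1+Z_1(Z_0+Z_2)+O(\tau s).
\]
It follows that
\[
F_0(\pm\one_S)\ge\frac{e(S,S^c)}M-\Xi_\pm-O(\tau s),\qquad \Xi_\pm:=2q_1+Z_1(Z_0+Z_2)\mp\Delta .
\]
It remains to show that $\Xi_\pm\le8\eps s(1-s)$. Since $(Z_1+2s)Z_0\le(1+2\sqrt2)sq_0\le4sq_0$,
\begin{align*}
\Xi_+&=2q_1+(Z_1+2s)Z_0-(1-2s)Z_1-\big(2(1-s)-Z_1\big)Z_2\\
&\le2q_1+4s(\eps-q_1)=4\eps s+2(1-2s)q_1\le8\eps s(1-s).
\end{align*}
Since $Z_1\le s\le1-s$,
\begin{align*}
\Xi_-&=2q_1+(Z_1-2s)Z_0+(1-2s)Z_1+\big(2(1-s)+Z_1\big)Z_2\\
&\le2q_1+2(1-2s)q_1+3\sqrt2(1-s)q_2\le4(1-s)(q_1+2q_2)\le8\eps s(1-s).
\end{align*}
This proves \eqref{cutclaim}. By Lemma~\ref{lem:cuts}, every family $\zeta$ satisfies
\begin{equation}\label{F0}
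F_0(\zeta)\ge(\phi_0-4\eps)\cV(\zeta)-O(\tau)\|\zeta\|_V .
\end{equation}

\medskip\noindent\textbf{Step 3: motions of one vertex.}
We claim that $\A_i(b_{ij}\pm\bar\rho a_{ij})\ge c$ for all $i$ and both signs. The quantity $b_{ij}+\bar\rho a_{ij}$ equals $1-\lambda\bar\rho$ on good edges. By \eqref{beta} and $\lambda\le\bar\rho$, it is at least $-1-\lambda\bar\rho$ on bad edges. By \eqref{lambda} and the hypothesis on $\bar\rho$,
\[
\A_i(b_{ij}+\bar\rho a_{ij})\ge1-2\eps-\frac{\bar\rho\,\eps}{\sqrt{1-2\eps}}-O(\tau)\ge c .
\]
The quantity $b_{ij}-\bar\rho a_{ij}$ equals $1+\lambda\bar\rho$ on good edges. On bad edges it is at least $-\sqrt{1+\lambda^2}\sqrt{1+\bar\rho^2}\ge-(1+\lambda\bar\rho)\sqrt{1+\bar\rho^2}$, by \eqref{ab}. Since $\bar\rho^2\eps^2<1-2\eps$,
\[
\A_i(b_{ij}-\bar\rho a_{ij})\ge(1+\lambda\bar\rho)\big(1-\eps-\eps\sqrt{1+\bar\rho^2}\big)\ge c .
\]
For $i\in U$ we have $|\delta_i^*|\le\bar\rho\,\eta_i^*$ and $\eta_i^*\ge\|h_i\|/\sqrt{1+\bar\rho^2}$. The claim therefore yields
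\begin{equation}\label{single}
\A_i(a_{ij}\delta_i^*+b_{ij}\eta_i^*)\ge c\|h_i\|\qquad(i\in U).
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
Let $h\notin\cT$. We may assume that $h$ minimizes the seminorm $\|\cdot\|_\cC$ on its coset. Lemma~\ref{lem:flat}, together with \eqref{double}, \eqref{F0} and \eqref{single}, gives
\[
F(h)\ge F_0(\zeta)+c\|h\|_U-O(\tau)\|h\|_V\ge\frac{\phi_0-4\eps}3\|h\|_\cC+c\|h\|_U-O(\tau)\|h\|_V>0 .
\]
By Lemma~\ref{lem:crit}, ShapeFit succeeds. \qed

\subsection{Properties of Gaussians}\label{sec:gauss}

The standard concentration and comparison inequalities used below can be found in \cite{V}. Put $I(t)=(t^2-1)/2-\log t$, so that $dI(\rho)=\log N$. Chernoff's bound gives $\P(\|X\|>t)\le e^{-dI(t)}$ for $t\ge1$, and $\P(\|X\|<t)\le e^{-dI(t)}$ for $t\le1$.

\begin{lemma}\label{lem:orth}
For each $\tau\in(0,1/3]$ there are $c,C>0$ such that, if $d,D\ge C$, Gaussian points are $\tau$-orthogonal along $G$ with probability at least $1-6Ne^{-cdD}$.
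\end{lemma}

\begin{proof}
Fix $i$. The probability that more than $\tau D_i$ of its neighbors lie in $U$ is at most $2^{D_i}(2e^{-c\tau^2d})^{\tau D_i}\le e^{-c'dD}$. Let $\sigma_i$ be the operator norm of the standard Gaussian matrix with rows $\sqrt d\,x_j$, $j\sim i$. With probability at least $1-2e^{-\tau^2dD/8}$,
\[
\sigma_i\le\sqrt{D_i}+\sqrt d+\tfrac\tau2\sqrt{dD_i}\le\tau\sqrt{dD_i}.
\]
Cauchy--Schwarz gives $\A_i|\ip y{x_j}|\le\sigma_i\|y\|/\sqrt{dD_i}$. A union bound over $i$ completes the proof.
\end{proof}

From here to the end of Section~\ref{sec:low}, the graphs are as in Theorem~\ref{thm:main}(b). Then $N\ge D\to\infty$. Since $G$ is bipartite, $M\ge D_iD$ for every $i$. These facts and the definitions give
\begin{equation}\label{basic}
\max(d,\rho)\to\infty,\qquad \rho=O(\sqrt{\log N})=o(D),\qquad \eps_0\asymp1/\rho,\qquad \mu_i\le1/(2D).
\end{equation}
To prove that an event has high probability, it suffices to do so along a further subsequence of any subsequence. We may thus always assume that $d$ is constant or tends to infinity, and that bounded parameters converge.

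\begin{lemma}\label{lem:radius}
With high probability, $\max_ir_i=(1+o(1))\rho$.
\end{lemma}

\begin{proof}
Fix $\nu\in(0,1)$. Since $I$ is convex and $I(1)=0$, we have $I((1+\nu)\rho)\ge(1+\nu)I(\rho)$. Hence $\P(\max r_i>(1+\nu)\rho)\le2N^{-\nu}$.

For the lower bound, put $t=(1-\nu)\rho$. We need $N\,\P(\|X\|>t)\to\infty$. If $t\le1$, this probability is bounded below. If $t>1$, then $I(t)\le(1-\nu)I(\rho)$ and $d\rho^2=O_\nu(\log N)$. The chi-squared density and Stirling's formula give
\[
\P(\|X\|>t)\ge\frac{(d/2)^{d/2}}{\Gamma(d/2)}\,t^{d-2}\int_{t^2}^\infty e^{-ds/2}\,\mathrm{d}s\ge\frac{c\,e^{-dI(t)}}{t^2\sqrt d}\ge\frac{c_\nu N^{\nu-1}}{\log N}.\qedhere
\]
\end{proof}

A far away point is held only weakly in the radial direction, and we use a norm that reflects this. For $y=\alpha\hat x_i+g$ with $g\perp x_i$, define
\[
|y|_i=\|g\|+\frac{|\alpha|}{1+r_i},\qquad\text{and put}\qquad \|h\|_*=\sum_i\mu_i|h_i|_i .
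\]
The line through $x_i$ and $x_j$ is at distance $r_i\sin\psi_{ij}\le r_j$ from the origin. Hence
\begin{equation}\label{upper}
(1+r_i)\sin\psi_{ij}\le1+r_j,\qquad \|P_{ij}y\|\le(1+r_j)|y|_i .
\end{equation}
Call $i$ \emph{remote} if $r_i\ge\frac12\rho^{2/3}$.

\begin{lemma}\label{lem:nbhd}
With high probability the following hold, uniformly in $i$.
\begin{enumerate}
\item[(i)] $\A_i(1+r_j)^2\le5$.
\item[(ii)] If $i$ is remote, then $\sqrt{1+r_i^2}\,\A_i\sin\psi_{ij}=m_d+o(1)$ and $\A_i\cos\psi_{ij}=r_i/\sqrt{1+r_i^2}+o(1)$.
\item[(iii)] Suppose that $d\le\log N$. Then $\A_i\|P_{ij}y\|\ge c_0|y|_i$ for all $y$, where $c_0>0$ is absolute. If $i$ is remote, then also $\A_i\|P_{ij}y\|\ge m_d|\ip y{\hat x_i}|/(1+r_i)-o(1)|y|_i$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $x_i$, and let $f$ satisfy $|f(y)|\le C(1+\|y\|)^2$. For fixed $t>0$, Bernstein's inequality gives
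\begin{equation}\label{bern}
\P\big(|\A_if(x_j)-\E f(X)|>t\big)\le2e^{-c(t)D}.
\end{equation}
As $D/\log N\to\infty$, we can take a union bound over $N^{O(1)}$ pairs $(i,f)$. This proves (i), because $\E(1+\|X\|)^2\le4$.

By \eqref{upper} and \eqref{bern}, it suffices to prove (ii) for expectations. Write $r=r_i$, $X=\xi\hat x_i+X'$ with $X'\perp x_i$, and $\ell=\|x_i-X\|$. The angle $\psi$ corresponding to $X$ satisfies $\sin\psi=\|X'\|/\ell$ and $\cos\psi=(r-\xi)/\ell$. For remote $i$ we have $\max(d,r)\to\infty$, so
\[
\E\Big|\frac{\ell^2}{1+r^2}-1\Big|=\frac{\E\big|\|X\|^2-1-2r\xi\big|}{1+r^2}\le\frac{\sqrt2+2r}{\sqrt d\,(1+r^2)}\to0,
\qquad \frac{\E|\xi|}{\sqrt{1+r^2}}\to0 .
\]
Thus $\sqrt{1+r^2}\sin\psi-\|X'\|$ and $\cos\psi-r/\sqrt{1+r^2}$ tend to $0$ in probability. Both are bounded in $L^2$, and $\E\|X'\|=m_d$. This proves (ii).

For (iii), consider the seminorm $\Lambda(y)=\E\|P_{(x_i-X)^\perp}y\|$. By (i) and \eqref{upper}, both $\Lambda(y)$ and $\A_i\|P_{ij}y\|$ are $3$-Lipschitz for $|\cdot|_i$. The unit ball of $|\cdot|_i$ has a $t$-net of size $(3/t)^d=N^{O_t(1)}$. So \eqref{bern} gives $\A_i\|P_{ij}y\|=\Lambda(y)+o(1)|y|_i$, uniformly in $i$ and $y$. By symmetry $\Lambda(\alpha\hat x_i+g)=\Lambda(\alpha\hat x_i-g)$, and the triangle inequality gives
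\[
\Lambda(\alpha\hat x_i+g)\ge\max\{|\alpha|\,\E\sin\psi,\ \Lambda(g)\}.
\]
The estimate for $\E\sin\psi$ above now proves the claim about remote vertices. For every $i$ we have $(1+r)\E\sin\psi\ge\E[\|X'\|/(1+\|X\|)]\ge c$. Finally, let $\xi'=\ip X{\hat g}$. Since $|r-\xi|$ stochastically dominates $|\xi|$,
\[
\Lambda(g)\ge\|g\|\Big(1-\E\frac{\xi'^2}{\xi'^2+(r-\xi)^2}\Big)\ge\frac{\|g\|}2 .\qedhere
\]
\end{proof}

The next lemma determines how much length the adversary can corrupt. The best choice is to use edges whose endpoints are as nearly antipodal as possible.

\begin{lemma}\label{lem:long}
Let $\eps\le1/2$ and $\eps\asymp1/\rho$. With high probability, the maximum of $\ell(B)/\ell(E)$ over all $\eps$-sparse sets $B$ is $(\kappa+o(1))\eps$.
\end{lemma}

\begin{proof}
Assume that $\sqrt{1-\rho^{-2/d}}\to w_*$, so that $\kappa\to\sqrt{1+w_*}$. Put $w_{ij}=-\ip{\hat x_i}{\hat x_j}$ and $\Pi(t)=\P(w_{ij}>t)$. For fixed $t\in(-1,1)$ we claim that
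\begin{equation}\label{cap}
\Pi(t)\ge\eps\text{ eventually if }t<w_*,\qquad \Pi(t)=o(\eps)\text{ if }t>w_* .
\end{equation}
For $t\le0$ we have $\Pi(t)\ge1/2$. If $d$ is constant, then $w_*=1$ and $\eps\to0$, so the claim is clear. If $d\to\infty$ and $t>0$, then $\Pi(t)^{2/d}\to1-t^2$, because the density of $w_{ij}$ is proportional to $(1-w^2)^{(d-3)/2}$. Since $\eps^{2/d}\to1-w_*^2$, \eqref{cap} follows.

Let $\bar r=\E\|X\|\asymp1$. By Chebyshev's inequality and $\sum\mu_i^2\le1/D$, with high probability $\ell(E)=(\sqrt2\,\bar r+o(1))M$ and $\sum\mu_ir_i=\bar r+o(1)$. We will use the identity
\begin{equation}\label{length}
\ell_{ij}^2=\frac{1+w_{ij}}2(r_i+r_j)^2+\frac{1-w_{ij}}2(r_i-r_j)^2,
\end{equation}
whose right side increases with $w_{ij}$.

For the upper bound, note that every $\eps$-sparse $B$ satisfies $\sum_{ij\in B}(f_i+f_j)\le2\eps M\sum\mu_if_i$ whenever $f\ge0$. If $w_*=1$, the bound $\ell_{ij}\le r_i+r_j$ is enough. Otherwise $d\to\infty$, and we fix $t\in(w_*,1)$. By \eqref{length},
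\[
\ell(B)\le2\eps M\sum_i\mu_i\Big(\sqrt{\tfrac{1+t}2}\,r_i+|r_i-1|\Big)+\sum_{ij\in E:\,w_{ij}>t}(r_i+r_j).
\]
Here $\E|r_i-1|\to0$. Radii and directions are independent, so the last sum has mean $2\bar rM\Pi(t)=o(\eps M)$. Thus with high probability all such $B$ satisfy $\ell(B)/\ell(E)\le(\sqrt{1+t}+o(1))\eps$. Let $t\downarrow w_*$.

For the lower bound, fix $t\in(-1,w_*)$ and $\nu\in(0,1)$. Form $B_0$ by keeping each edge with $w_{ij}>t$ independently with probability $(1-\nu)\eps/\Pi(t)$. The set $B_0$ is independent of the radii. By rotation invariance, the edges at any one vertex belong to $B_0$ independently, each with probability $(1-\nu)\eps$. So $Y=\sum_{ij\in B_0}(r_i+r_j)$ has mean $2\bar r(1-\nu)\eps M$ and variance $O(\eps M+\eps^2\sum D_i^2)=o(\eps^2M^2)$.

Obtain $B$ by deleting all edges at those vertices $i$ whose degree in $B_0$ exceeds $\eps D_i$. As $\eps D\to\infty$, a given edge of $B_0$ is deleted with conditional probability $o(1)$. The expected loss in $Y$ is therefore $o(\eps M)$. By \eqref{length}, with high probability $\ell(B)/\ell(E)\ge((1-\nu)\sqrt{1+t}-o(1))\eps$. Let $t\uparrow w_*$ and $\nu\downarrow0$.
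\end{proof}

\subsection{Gaussian points on an expander are rigid}\label{sec:rigid}

In fixed dimension Lemma~\ref{lem:flat} is not available. Instead we show that a deformation with little rotation is approximated at each vertex by an affine map which is an average over the neighbors. Families of such averages form so small a class that the positions behave as if they were independent of them.

\begin{lemma}\label{lem:core}
Fix $d\ge2$ and $K\ge1$, and let $\cC=\{i:r_i\le K\}$. There is a constant $C$ such that, with high probability, every $h$ that minimizes $\|\cdot\|_\cC$ on $h+\cT$ satisfies $\|h\|_\cC\le C\eta(h)$.
\end{lemma}

\begin{proof}
Constants may depend on $d$, $K$, and the bounds on $\phi$ and on the degree ratios. Let $\cH$ be the space of affine maps $\R^d\to\R^d$, with a Euclidean norm. Let $\cH_0$ be the subspace of maps $y\mapsto sy+y_0$ with $s\in\R$. Write $y\wedge z=yz^t-zy^t$. With the operator norm, $\|(x_i-x_j)\wedge(h_i-h_j)\|=\ell_{ij}\eta_{ij}$. Let $\chi$ be the indicator of the ball of radius $K$, and define, for $H,H'\in\cH$,
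\[
Q(y,z,H,H')=\chi(y)\chi(z)\,\|(y-z)\wedge(H(y)-H'(z))\|.
\]
Let $\bar Q(H,H')$ be its expectation when $y$ and $z$ are independent copies of $X$.

\medskip\noindent\textbf{Step 1: local affine approximation.}
Put $f(y)=c\chi(y)y$, with $c$ chosen so that $\E[Xf(X)^t]=I_d$. As $\E f(X)=0$, all vectors $y,z$ satisfy
\[
\E\big[((y-X)\wedge z)f(X)\big]=(d-1)z .
\]
Apply \eqref{bern} to the entries of $f(X)$ and $Xf(X)^t$. With high probability, uniformly over $i\in\cC$ and $h_i$,
\[
\A_i\big[((x_i-x_j)\wedge h_i)f(x_j)\big]=(d-1)h_i+o(\|h_i\|).
\]
Define affine maps
\[
J_j(y)=\frac{((y-x_j)\wedge h_j)f(x_j)}{d-1},\qquad H_i=\A_iJ_j .
\]
Then $\|J\|_V\le C\|h\|_\cC$. For $i\in\cC$, replacing $h_i$ by $h_j$ inside the average above changes it by at most $C\A_i\eta_{ij}$, and turns it into $(d-1)H_i(x_i)$. Hence
\begin{equation}\label{fit}
\sum_{i\in\cC}\mu_i\|h_i-H_i(x_i)\|\le C\eta(h)+o(1)\|h\|_\cC .
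\end{equation}
By the triangle inequality and \eqref{double}, it follows that
\begin{equation}\label{Qsmall}
\avg Q(x_i,x_j,H_i,H_j)\le C\eta(h)+o(1)\|h\|_\cC .
\end{equation}

\medskip\noindent\textbf{Step 2: the positions can be averaged out.}
We claim that with high probability, for all families $J\in\cH^V$ simultaneously, and with $H_i=\A_iJ_j$,
\begin{equation}\label{ulln}
\avg\bar Q(H_i,H_j)\le\avg Q(x_i,x_j,H_i,H_j)+o(1)\|J\|_V .
\end{equation}
By homogeneity we may restrict to the ball $\|J\|_V\le1$, which does not depend on $x$. We pass from $Q$ to $\bar Q$ in two stages. First we integrate out the cameras with the structure points held fixed, and then we integrate out the structure points. The error in either stage is at most
\[
\Omega=\sup_{\|J\|_V\le1}\frac1M\sum_{i\in V'}\big(\E_X\Psi_i(X,J)-\Psi_i(x_i,J)\big)\ge0 .
\]
Here $V'$ is one side of $G$, and $\Psi_i$ is the sum over the edges at $i$ of $Q$, or of its partial expectation. The functions $\Psi_i$ do not depend on the positions in $V'$. Since $Q$ is Lipschitz in $(H,H')$, uniformly in $(y,z)$,
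\[
|\Psi_i(y,J)-\Psi_i(y,\tilde J)|^2\le CD_i\sum_{j\sim i}\big(\|H_i-\tilde H_i\|^2+\|H_j-\tilde H_j\|^2\big).
\]
We now use Gaussian symmetrization followed by the Sudakov--Fernique inequality, a standard combination \cite{BM,V}. Let $\xi_i\in\R$ and $\xi_{ij},\xi_{ij}'\in\cH$ be independent standard Gaussians. Then
\[
\E\Omega\le\frac CM\,\E\sup_J\sum_{i\in V'}\xi_i\Psi_i(x_i,J)
\le\frac CM\,\E\sup_J\sum_{i\in V'}\sqrt{D_i}\sum_{j\sim i}\big(\ip{\xi_{ij}}{H_i}+\ip{\xi'_{ij}}{H_j}\big).
\]
The last sum has the form $\sum_k\ip{Y_k}{J_k}$, where each $Y_k$ is an isotropic Gaussian vector in $\cH$. Its supremum over the ball is $2M\max_k\|Y_k\|/D_k$. If $k\notin V'$, each coordinate of $Y_k$ has variance $D_k$. If $k\in V'$, the variance is
\[
\sum_{j\sim k}\frac1{D_j^2}\sum_{i\sim j}D_i\le\frac{CD_k^2}{D},
\]
because $i$ and $k$ lie on the same side. Therefore $\E\Omega\le C\sqrt{\log N/D}\to0$. Markov's inequality proves \eqref{ulln}.

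\medskip\noindent\textbf{Step 3: the local maps agree.}
The function $\bar Q$ is a seminorm on $\cH\times\cH$. Suppose that it vanishes at $H(y)=By+y_0$ and $H'(z)=B'z+z_0$. Then the polynomial $(y-z)\wedge(By+y_0-B'z-z_0)$ vanishes identically. Its part quadratic in $y$ is $y\wedge By$, so $B=sI_d$ for a scalar $s$. Likewise $B'=s'I_d$. The bilinear part is then $(s-s')\,y\wedge z$, so $s=s'$. The linear part gives $y_0=z_0$. Thus $H=H'\in\cH_0$. Since the dimension is finite,
\[
\bar Q(H,H')\ge c\big(\|H-H'\|+\dist(H,\cH_0)+\dist(H',\cH_0)\big).
\]
Return to the maps $H_i$ of Step 1, and let $T\in\cH_0$ be closest to $\sum\mu_iH_i$. By convexity, \eqref{poincare}, \eqref{ulln} and \eqref{Qsmall},
\[
\sum_i\mu_i\|H_i-T\|\le\cV(H)+\sum_i\mu_i\dist(H_i,\cH_0)\le C\avg\bar Q(H_i,H_j)\le C\eta(h)+o(1)\|h\|_\cC .
\]
The deformation $(T(x_i))_i$ is trivial. Minimality and \eqref{fit} now give $\|h\|_\cC\le C\eta(h)+o(1)\|h\|_\cC$, as required.
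\end{proof}

\begin{lemma}\label{lem:rigid}
Suppose that $\rho\to\infty$, and that $d$ is constant or tends to infinity. There is a constant $C$ such that, with high probability, every coset of $\cT$ contains an $h$ with $\|h\|_*\le C\eta(h)$.
\end{lemma}

\begin{proof}
Fix a small $\tau>0$. We first find a set $\cC$ with two properties: every vertex has at most a fraction $\tau$ of its neighbors outside $\cC$, and $\|h\|_\cC\le C\eta(h)$ whenever $h$ minimizes $\|\cdot\|_\cC$ on its coset.

If $d$ is constant, take $K=\sqrt{5/\tau}$ in Lemma~\ref{lem:core}, and use Lemma~\ref{lem:nbhd}(i). If $d\to\infty$, then $x$ is $\tau$-orthogonal with high probability by Lemma~\ref{lem:orth}, and we take $\cC$ from Definition~\ref{def:orth}. The edges that meet $U$ contribute at most $2\tau\|h\|_\cC$ to $\eta(h\one_\cC)$. Apply Lemma~\ref{lem:flat}(i) to $h\one_\cC$, and then \eqref{poincare} and Lemma~\ref{lem:flat}(ii). This gives
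\[
\eta(h)\ge\eta(h\one_\cC)-2\tau\|h\|_\cC\ge\phi\,\cV(\zeta)-O(\tau)\|h\|_\cC\ge\big(\phi/3-O(\tau)\big)\|h\|_\cC .
\]

In both cases $d\le\log N$ eventually. Lemma~\ref{lem:nbhd}, \eqref{upper} and Cauchy--Schwarz give
\[
c_0|h_i|_i\le\A_i\|P_{ij}h_i\|\le\A_i\eta_{ij}+\A_i\big(\one_\cC(j)\|h_j\|\big)+\sqrt{5\tau}\,|h_i|_i .
\]
Multiplying by $\mu_i$ and summing, we obtain $(c_0-\sqrt{5\tau})\|h\|_*\le\eta(h)+\|h\|_\cC\le C\eta(h)$.
\end{proof}

\subsection{Recovery in low dimensions}\label{sec:low}

The constant in Lemma~\ref{lem:rigid} is not sharp, but it is needed only to absorb error terms.

\begin{lemma}\label{lem:low}
If $\rho\to\infty$ and $\nu\in(0,1)$ is fixed, then with high probability ShapeFit is $(1-\nu)\eps_0$-robust.
\end{lemma}

\begin{proof}
Put $\eps=(1-\nu)\eps_0$. Then $\eps\to0$ and $\kappa\eps\le(1-\nu)m_d/\rho$. We work on the events of Lemmas~\ref{lem:radius}, \ref{lem:nbhd}, \ref{lem:long} and~\ref{lem:rigid}. All estimates below are uniform over $\eps$-sparse corruptions. We have $L(x)\ge\ell(E)-2\ell(E_b)>0$ and $R(x)\le\ell(E_b)$, so $\lambda\le(\kappa+o(1))\eps$. By \eqref{ab}, $-\lambda\le\A_ia_{ij}\le\eps\sqrt{1+\lambda^2}$. Since $\kappa\ge1$ and $\max r_i=(1+o(1))\rho$,
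\begin{equation}\label{force}
\A_i|a_{ij}|=O(\eps),\qquad |\A_ia_{ij}|\le(\kappa+o(1))\eps\le\Big(1-\frac\nu2\Big)\frac{m_d}{1+r_i}.
\end{equation}
Let $h\notin\cT$ be chosen in its coset as in Lemma~\ref{lem:rigid}. By \eqref{double},
\begin{equation}\label{Fsplit}
F(h)=\eta(h)-\frac1M\sum_{ij\in E_b}(1+\beta_{ij})\eta_{ij}+2\sum_i\mu_i\A_i\big(a_{ij}\ip{u_{ij}}{h_i}\big).
\end{equation}
By \eqref{upper} and Cauchy--Schwarz, $\A_i(\one_{E_b}(ij)\|P_{ij}h_i\|)\le\sqrt{5\eps}\,|h_i|_i$. So the middle term of \eqref{Fsplit} is $o(1)\|h\|_*$.

Consider the last term. If $i$ is not remote, then
\[
|\A_i(a_{ij}\ip{u_{ij}}{h_i})|=O(\eps)\|h_i\|=O(\eps\rho^{2/3})|h_i|_i=o(1)|h_i|_i .
\]
If $i$ is remote, write $\ip{u_{ij}}{h_i}=\alpha_i-\alpha_i(1-\cos\psi_{ij})+\ip{u_{ij}}{g_i}$. We have $1-\cos\psi_{ij}=\frac12\|u_{ij}-\hat x_i\|^2\le2r_j^2/r_i^2$. Therefore
\[
\A_i(a_{ij}\ip{u_{ij}}{h_i})=\alpha_i\A_ia_{ij}+O\big(|\alpha_i|/r_i^2+\eps\|g_i\|\big)=\alpha_i\A_ia_{ij}+o(1)|h_i|_i .
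\]
Let $W$ be the set of remote vertices, and put $\Sigma=2\sum_{i\in W}\mu_im_d|\alpha_i|/(1+r_i)$. By \eqref{force} and \eqref{Fsplit},
\begin{equation}\label{Flow}
F(h)\ge\eta(h)-(1-\nu/2)\Sigma-o(1)\|h\|_* .
\end{equation}
To compare $\Sigma$ with $\eta(h)$, note that every edge satisfies
\[
\eta_{ij}\ge\big(\one_W(i)-\one_W(j)\big)\big(\|P_{ij}h_i\|-\|P_{ij}h_j\|\big).
\]
Also, $\A_i(\one_W(j)\|P_{ij}h_i\|)\le10\rho^{-2/3}|h_i|_i$ by \eqref{upper} and Lemma~\ref{lem:nbhd}(i). Using \eqref{double} and Lemma~\ref{lem:nbhd}(iii), we get
\[
\eta(h)\ge2\sum_{i\in W}\mu_i\A_i\|P_{ij}h_i\|-o(1)\|h\|_*\ge\Sigma-o(1)\|h\|_* .
\]
Now \eqref{Flow} gives $F(h)\ge\frac\nu2\eta(h)-o(1)\|h\|_*$, which is positive by the choice of $h$. Lemma~\ref{lem:crit} completes the proof.
\end{proof}

\subsection{Two attacks}\label{sec:attacks}

The first attack is the usual argument with two indistinguishable configurations. In \cite{HLV1,HLV2} it is applied to a single vertex and gives the bound $1/2$. Here we apply it to a cut.

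\begin{lemma}\label{lem:ambiguous}
Let $S\ne\emptyset$ and $|S^c|\ge2$. Suppose that the edges between $S$ and $S^c$ form a $t$-sparse set, and let $\eps\ge t/2+1/D$. For any recovery algorithm, the set of configurations at which it is $\eps$-robust has Lebesgue measure zero, provided this set is measurable.
\end{lemma}

For ShapeFit the set is semialgebraic, and hence measurable.

\begin{proof}
In the graph formed by the cut, split each vertex into copies of degree $2$ and at most one copy of degree $1$. The result is a union of paths and even cycles. Color their edges alternately red and blue. Each color class is then $\eps$-sparse in $G$.

Let $x'$ be obtained from $x$ by translating the points of $S$ by a nonzero multiple of the first basis vector, and suppose that both configurations have distinct points. They are not related by a translation and scaling, since they agree at two points but not at all points. Report the directions of $x'$ on the red edges and those of $x$ elsewhere. These observations are correct for $x$ off the red edges, and correct for $x'$ off the blue edges. So no algorithm is $\eps$-robust at both. The set in question thus meets each line of a fixed direction at most once, and Fubini's theorem applies.
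\end{proof}

The second attack is specific to ShapeFit. Corruptions spread over the graph make $\lambda$ large, and a large $\lambda$ rewards any motion that increases $L$.

\begin{lemma}\label{lem:push}
Let $0<\eps\le1/2$, and let $i$ be a vertex with $x_i\neq0$. Let $B$ be an $\eps$-sparse set with no edge at $i$ and with $q=\ell(B)/\ell(E)<1/2$. Put $k=\lfloor\eps D_i\rfloor$. If
\begin{equation}\label{pushcond}
\Big(1-\frac{2k}{D_i}\Big)\A_i\sin\psi_{ij}<\frac q{\sqrt{1-2q}}\,\A_i\cos\psi_{ij},
\end{equation}
then ShapeFit is not $(\eps+1/D)$-robust.
\end{lemma}

\begin{proof}
Let $x'$ be obtained by moving $x_i$ to $x_i+t\hat x_i$, where $t>0$ is small. Let $B'$ consist of the $k$ edges at $i$ with the largest values of $\sin\psi_{ij}$. On $B'$ report the directions of $x'$. On $B$ report directions at angle $\theta$ from the true ones, where $\cos\theta=-q/(1-q)$. The set $B\cup B'$ is $(\eps+1/D)$-sparse. As $t\to0$,
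\[
\frac{L(x)}{\ell(E)}\to\frac{1-2q}{1-q}>0,\qquad \frac{R(x)}{\ell(E)}\to\frac{q\sqrt{1-2q}}{1-q},\qquad \lambda\to\frac q{\sqrt{1-2q}} .
\]
In passing from $x$ to $x'$, the residual of a good edge at $i$ rises from $0$ to $t\sin\psi_{ij}$. The residual of an edge of $B'$ falls from $t\sin\psi_{ij}+o(t)$ to $0$. Hence
\[
R(x')-R(x)\le t(D_i-2k)\A_i\sin\psi_{ij}+o(t),\qquad L(x')-L(x)=tD_i\A_i\cos\psi_{ij}+o(t).
\]
By \eqref{pushcond}, for small $t$ we have $R(x')<\lambda L(x')$ and $L(x')>0$. So the feasible copy of $x'$ has a smaller objective than the feasible copy of $x$.
\end{proof}

\subsection{Random graphs have nearly optimal expansion}\label{sec:random}

\begin{lemma}\label{lem:ER}
For each $\nu>0$ there are $c,C>0$ with the following property. If $np\ge C\log N$, then with probability at least $1-e^{-cnp}$ every degree of the bipartite Erd\H{o}s--R\'enyi graph is within a factor $1\pm\nu$ of its mean, and $\phi\ge1-\nu$.
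\end{lemma}

\begin{proof}
Fix a small $\tau>0$. By Chernoff's inequality, all degrees are within a factor $1\pm\tau$ of their means, except with probability $4Ne^{-\tau^2np/3}$. Let a nonempty set $S$ contain fractions $s_1$ and $s_2$ of the two sides. Replacing $S$ by its complement if necessary, assume that $s=(s_1+s_2)/2\le1/2$. Then
\[
\E\,e(S,S^c)=pnN(s_1+s_2-2s_1s_2)\ge2pnNs(1-s)\ge np|S|/2 .
\]
The probability that some such cut falls below $1-\tau$ times its mean is at most $\sum_{k\ge1}(2N)^ke^{-\tau^2npk/4}$. Outside these events, $M$, $\mu(S)$ and $\mu(S^c)$ are within factors $1+O(\tau)$ of $pnN$, $s$ and $1-s$. Hence $\phi\ge1-O(\tau)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:high}}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from part (b) and Lemma~\ref{lem:ER}, by conditioning on $G$. We prove (b), passing to subsequences as before.

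\emph{Lower bound.} If $\rho\to\infty$, apply Lemma~\ref{lem:low}. Otherwise assume that $\rho\to\rho_\infty<\infty$ and $\phi\to\phi_\infty>0$. Then $d\to\infty$ and $\kappa,m_d\to1$, so $\eps_0$ tends to the root of $\rho_\infty\eps=(1-2\eps)^{3/2}$. Fix any $\eps>0$ below both this root and $\phi_\infty/4$. Choose $\phi_0\in(4\eps,\phi_\infty)$, and choose $\bar\rho>\rho_\infty$ with $\bar\rho\,\eps<(1-2\eps)^{3/2}$. By Lemmas~\ref{lem:orth} and~\ref{lem:radius}, the conditions of Theorem~\ref{thm:det} hold with high probability. Thus $\eps^*\ge\eps$.

\emph{Upper bound.} Since $D/\log N\to\infty$, Hoeffding's inequality shows that the cut of a uniformly random vertex set is $(\frac12+o(1))$-sparse with high probability. Fix such a set. Lemma~\ref{lem:ambiguous} gives $\eps^*\le\frac14+o(1)$ almost surely, and it gives the same bound for every other algorithm.

It remains to treat the case $\eps_0\le1/4$. Fix $\nu\in(0,\frac14)$ and put $\eps=(1+\nu)\eps_0$. Let $i$ be a vertex of largest norm, so that $r_i=(1+o(1))\rho$. Take an $\eps$-sparse set of maximal length, and delete its edges at $i$. By \eqref{basic}, the deleted length is at most $2\eps D_ir_i=o(\eps M)$. By Lemma~\ref{lem:long}, the remaining set $B$ has $q=(\kappa+o(1))\eps$. This is less than $1/2$, since $\kappa\eps\le5\sqrt2/16$. The vertex $i$ is remote, so Lemma~\ref{lem:nbhd}(ii) applies to it. The ratio of the right side of \eqref{pushcond} to the left side is therefore at least
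\[
(1-o(1))\frac{\kappa\rho\,\eps}{m_d(1-2\eps)^{3/2}}\ge1+\nu-o(1).
\]
Lemma~\ref{lem:push} gives $\eps^*\le(1+\nu)\eps_0+1/D$ with high probability. Finally, $1/D=o(\eps_0)$, and $\nu$ is arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
We start with (b). Since $\eps<1/4$, there is $\bar\rho>\sqrt2$ with $\bar\rho\,\eps<(1-2\eps)^{3/2}$. Take $\tau$ from Theorem~\ref{thm:det}. We have $C\le D\le N\le(e/2)^{d/2}=e^{dI(\sqrt2)}$, so both $d$ and $D$ are large when $C$ is large. By Chernoff's bound and Lemma~\ref{lem:orth}, the conditions of Theorem~\ref{thm:det} fail with probability at most
\[
2Ne^{-dI(\bar\rho)}+6Ne^{-c'dD}\le e^{-cd}.
\]
For (a), choose $\eps<\eps'<\phi_0/4<1/4$. By Lemma~\ref{lem:ER}, with probability at least $1-e^{-cnp}$ the graph satisfies the hypotheses of (b) for $\eps'$ and $\phi_0$, and every corruption allowed in (a) is $\eps'$-sparse.
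\end{proof}

We end by showing that $\phi/4$ cannot be improved, whatever the value of $\phi$. Fix $t\in(0,\frac12]$, and let $p\le1/2$ with $np/\log N\to\infty$. Divide $V$ into two groups, each containing half of each side. Join each camera to each structure point independently, with probability $2(1-t)p$ within a group and $2tp$ across groups. The normalized adjacency matrix of the expected graph has eigenvalues $\pm1$, $\pm(1-2t)$ and $0$, so its spectral gap is $2t$. In the notation of the proof of Lemma~\ref{lem:ER}, this gives $\E\,e(S,S^c)\ge2t\cdot2pnNs(1-s)$, and that proof shows that $\phi\ge2t-o(1)$ with high probability. The cut between the two groups is $(t+o(1))$-sparse with high probability, so $\phi=2t+o(1)$. By Lemma~\ref{lem:ambiguous}, no algorithm tolerates more than $\phi/4+o(1)$. For these graphs, Theorem~\ref{thm:main} therefore gives $\eps^*=(1+o(1))\min\{\phi/4,\eps_0\}$.

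\begin{thebibliography}{99}

\bibitem{BM} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} 3, 2002.

\bibitem{CWS} F.~Chen, Y.~Wang and Y.~Shi. TriDE: Triangle-consistent translation directions for global camera pose estimation. arXiv:2605.06889, 2026.

\bibitem{DL} M.~Deza and M.~Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.

\bibitem{HLV1} P.~Hand, C.~Lee and V.~Voroninski. ShapeFit: Exact location recovery from corrupted pairwise directions. \emph{Comm. Pure Appl. Math.} 71, 2018. arXiv:1506.01437.

\bibitem{HLV2} P.~Hand, C.~Lee and V.~Voroninski. Exact simultaneous recovery of locations and structure from known orientations and corrupted point correspondences. \emph{Discrete Comput. Geom.} 59, 2018. arXiv:1509.05064.

\bibitem{LSZ} G.~Lerman, Y.~Shi and T.~Zhang. Exact camera location recovery by least unsquared deviations. \emph{SIAM J. Imaging Sci.} 11, 2018. arXiv:1709.09683.

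\bibitem{LSL} S.~Li, Y.~Shi and G.~Lerman. Cycle-Sync: Robust global camera pose estimation through enhanced cycle-consistent synchronization. arXiv:2511.02329, 2025.

\bibitem{OS} O.~\"Ozye\c{s}il and A.~Singer. Robust camera location estimation by convex programming. In \emph{Proc. CVPR}, 2015. arXiv:1412.0165.

\bibitem{survey} O.~\"Ozye\c{s}il, V.~Voroninski, R.~Basri and A.~Singer. A survey of structure from motion. \emph{Acta Numerica} 26, 2017. arXiv:1701.08493.

\bibitem{SM} J.~Shi and J.~Malik. Normalized cuts and image segmentation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 22, 2000.

\bibitem{V} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
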